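# Short Proofs of the Capacity Theorems for Gumbel and Binary Code Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Boratko, Musco and McCallum [1] showed that a finite directed graph represented by boxes with positive side lengths is also represented by Gumbel boxes, with the same dimension and threshold, at any positive temperatures. We prove this in two steps: trim the boxes, then dilate them. The only analytic input is that log-sum-exp differs from the maximum by a bounded amount. The same fact gives direct proofs of their dimension bounds for per-vertex binary codes, with the quadratic terms reduced to linear ones.

## A  The Models and the Results of Zhang et al. [1]

We use the models of [1]. Throughout, $V$ is a finite nonempty set, the temperatures $\tau,\nu>0$ are fixed, and logarithms are natural. For $x=(x^-,x^+)$ and $y=(y^-,y^+)$, put

$$I(x,y)=\max\big(\min(x^+,y^+)-\max(x^-,y^-),\,0\big),\qquad L(y)=y^+-y^-.$$

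With $\mathrm{LSE}_t(a,b)=t\log(e^{a/t}+e^{b/t})$, the one-dimensional scores are

$$F_{\text{Box}}(x,y)=\frac{I(x,y)}{L(y)},\qquad
F_{\text{G-Box}}(x,y)=\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_\tau(-x^+,-y^+)-\mathrm{LSE}_\tau(x^-,y^-),\,0\big)}{\mathrm{LSE}_\nu(L(y),0)}.$$

The second is a reparameterization of the Gumbel box score of Dasgupta et al. [2].

A parameterization $\phi:V\to\mathbb R^{2d}$ gives each vertex $d$ such pairs. In either model, the score and energy of $(u,v)$ are

$$P(u,v;\phi)=\prod_{i=1}^d F(\phi(u)_i,\phi(v)_i),\qquad E(u,v;\phi)=-\log P(u,v;\phi).$$

The Box energy is defined when all side lengths are positive, and we call such $\phi$ *proper*. Scores lie in $[0,1]$, so energies lie in $[0,\infty]$.

In VBC-Box, each vertex also has a code in $[0,1]^d$. We only need codes in $\{0,1\}^d$. For these, the $i$-th factor of the score is the G-Box factor if both vertices have $i$-th code $1$, and is $1$ otherwise.

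Factoring the larger exponential out of the logarithm gives

$$0\le \mathrm{LSE}_t(a,b)-\max(a,b)=t\log\big(1+e^{-|a-b|/t}\big)\le t\log 2. \tag{1}$$

Replacing each LSE by a maximum therefore shows that, for $L(y)>0$,

$$F_{\text{G-Box}}(x,y)=\frac{I(x,y)+O(1)}{L(y)+O(1)}, \tag{2}$$

where both errors are at most $(2\tau+\nu)\log2$ in absolute value.

**Earlier proofs.** The result called the main theorem in [1, Appendix B] is its Theorem 1, which passes from Box to G-Box. Its proof combines a temperature rescaling identity, a uniform convergence lemma and a limit in two temperatures. Section B keeps the idea of dilation from that proof and replaces all three intermediate results by (2). It also covers pairs whose energy equals the threshold, which that proof misses.

The capacity of binary codes for arbitrary directed graphs is the subject of [1, Theorems 7 and 8]. There, Theorem 7 uses Theorem 1 and one coordinate for each pair of vertices. Theorem 8 glues that construction to an embedding theorem for acyclic graphs, which goes back to Boratko et al. [3]. Section C instead covers the non-edges by rectangles, and needs neither Theorem 1 nor the acyclic case.

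We know of no other proofs of these three theorems. The arguments below use no cited result without proving it.

## B  Capacity of G-Box at Fixed Temperatures

This section converts a Box representation into a G-Box representation by two operations:

1. Trimming moves every score off the threshold without changing the graph.
2. Dilation makes the bounded errors in (2) negligible.

**Theorem 1** ([1, Theorem 1]). *Let $T\in\mathbb R$, let $\tau,\nu>0$, and let $\phi:V\to\mathbb R^{2d}$ be proper. There is an affine bijection $\psi$ of $\{V\to\mathbb R^{2d}\}$ such that $\psi(\phi)$ is proper and, for all $u,v\in V$,*

$$E_{\text{G-Box}}(u,v;\psi(\phi))<T\iff E_{\text{Box}}(u,v;\phi)<T. \tag{3}$$

*Proof.* If $T\le0$, both sides are false and the identity map works. Otherwise put $\theta=e^{-T}\in(0,1)$, so that $E<T$ means $P>\theta$.

*Trim.* Let $\phi_\varepsilon$ be $\phi$ with every right endpoint lowered by $\varepsilon$, where $\varepsilon>0$ is less than every side length. Each Box factor $I/L$ becomes

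$$\frac{\max(I-\varepsilon,0)}{L-\varepsilon}.$$

Factors equal to $0$ or $1$ are unchanged, and all others strictly decrease. Hence every score that was at most $\theta$ is now strictly below $\theta$. By continuity, we can fix $\varepsilon$ so small that the finitely many scores above $\theta$ remain above it.

*Dilate.* By (2), as $c\to\infty$,

$$F_{\text{G-Box}}(cx,cy)=\frac{cI(x,y)+O(1)}{cL(y)+O(1)}\longrightarrow F_{\text{Box}}(x,y).$$

So $P_{\text{G-Box}}(u,v;c\phi_\varepsilon)\to P_{\text{Box}}(u,v;\phi_\varepsilon)$. None of these finitely many limits equals $\theta$, so for large $c$ each score is on the same side of $\theta$ as its limit. For such a $c$, the affine bijection $\psi(\xi)=c\,\xi_\varepsilon$ satisfies (3). ∎

**Remark 1.** The margin $\min(T-T_1,T_2-T)$ used in [1] is zero if some pair has energy exactly $T$. A large dilation alone can then give the wrong graph. For example, take $\tau=\nu=1$, $x=(0,1)$, $y=(-2,3)$ and $T=\log5$. Then $F_{\text{Box}}(x,y)=1/5$, but for all large $c$,

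$$F_{\text{G-Box}}(cx,cy)=\frac{c+e^{-c}+O(e^{-2c})}{5c+O(e^{-5c})}>\frac15.$$

This is the reason for trimming.

**Remark 2.** As in the proof in [1], our $\psi$ depends on $\phi$. If $\psi$ need not be affine, a single bijection works for all proper $\phi$.

To see this, take $d\ge1$. For $R\subseteq V^2$, let $X_R$ and $Y_R$ be the sets of proper parameterizations with $\{(u,v):E<T\}=R$ under Box and G-Box, respectively. Both sets are invariant under a common translation of all endpoints, so each is empty or has the cardinality of the continuum. By Theorem 1, $X_R\ne\emptyset$ implies $Y_R\neq\emptyset$. Map each nonempty $X_R$ bijectively onto $Y_R$. The unmatched parts of the domain and codomain both contain all improper parameterizations. They therefore both have the cardinality of the continuum, and can be matched as well.

## C  Dimension Bounds for Per-Vertex Binary Codes

Let $G=(V,\mathcal E)$ be a directed graph. We say that $\phi$ *represents $G$ at threshold $T$* if

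$$E_{\text{VBC-Box}}(u,v;\phi)<T\iff (u,v)\in\mathcal E \tag{4}$$

for all distinct $u,v$. These are the pairs handled by the constructions in [1]. Remark 3 adds the pairs $u=v$.

A *non-edge* is an element of $V^2\setminus\mathcal E$, and a *rectangle* is a set $A\times B$ with $A,B\subseteq V$. The argument has two parts:

1. Two coordinates suffice to delete any rectangle from the complete graph.
2. The non-edges of $G$ are a union of few rectangles.

Nested intervals and zero codes are already used in [1, Appendix D], for one pair of vertices at a time. Deleting non-edges coordinate by coordinate is the usual approach to boxicity, introduced by Roberts [4]. Gokhale et al. [5] also spend a coordinate on a whole rectangle, in inner product embeddings.

**Proposition 1.** *If the non-edges of $G$ are a union of $r$ rectangles, then for any $T,\tau,\nu>0$, VBC-Box represents $G$ at threshold $T$ in dimension $2r$.*

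*Proof.* Split each rectangle $A\times B$ into $(A\setminus B)\times B$ and $(A\cap B)\times B$. This gives $2r$ rectangles, each satisfying $A\cap B=\emptyset$ or $A\subseteq B$. We use one coordinate for each.

Write $V=\{1,\dots,n\}$ and take $c\ge n+1$. In the coordinate for $A\times B$, vertices outside $A\cup B$ get code $0$ and an arbitrary interval. The other vertices get code $1$ and the interval

$$u\longmapsto\begin{cases}
(0,c^2)&\text{if }u\in B\setminus A,\\
(0,c)&\text{if }u\in A\text{ and }A\cap B=\emptyset,\\
(uc,\,uc+c)&\text{if }u\in A\text{ and }A\subseteq B.
\end{cases}$$

For distinct $u,v\in A\cup B$, equation (2) gives the limit of the corresponding factor as $c\to\infty$:

| Pair | In $A\times B$? | $I$ | $L$ | Limit |
|---|---|---|---|---|
| $u\in B\setminus A$ | no | $L$ | $c$ or $c^2$ | $1$ |
| $u\in A,\ v\in B\setminus A$ | yes | $c$ | $c^2$ | $0$ |
| $u,v\in A$, with $A\cap B=\emptyset$ | no | $c$ | $c$ | $1$ |
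| $u,v\in A$, with $A\subseteq B$ | yes | $0$ | $c$ | $0$ |

A pair involving a zero code lies outside $A\times B$ and has factor $1$. Multiplying over the coordinates, the score of two distinct vertices tends to $1$ on edges and to $0$ on non-edges. Since $0<e^{-T}<1$, any sufficiently large $c$ gives (4). ∎

This already improves the bound $O(|V|^2)$ of [1, Theorem 7].

**Theorem 2.** *For any $T,\tau,\nu>0$, VBC-Box represents every directed graph on $V$ at threshold $T$ in dimension $2|V|$.*

*Proof.* Apply Proposition 1 to the rows $\{u\}\times\{v:(u,v)\notin\mathcal E\}$ for $u\in V$. ∎

Sparse graphs need fewer rectangles. The next lemma is Alon's random covering argument [6], in the form for rectangles presented by Parnas [7, Theorem 21].

**Lemma 1.** *If a directed graph has $m\ge1$ vertices and all in-degrees are at most $\Delta$, its non-edges are a union of $r=\lfloor 2e(\Delta+1)\log m\rfloor+1$ rectangles.*

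*Proof.* Put each vertex in $A$ independently with probability $p=1/(\Delta+1)$. Let $B$ be the set of vertices with no in-neighbor in $A$. Then $A\times B$ contains no edge. It contains a given non-edge $(u,v)$ when $u$ is chosen and no in-neighbor of $v$ is chosen, which has probability at least

$$p(1-p)^\Delta\ge\frac1{e(\Delta+1)}.$$

After $r$ independent trials, the expected number of uncovered non-edges is at most $m^2e^{-r/(e(\Delta+1))}<1$. Some outcome therefore covers them all. ∎

We can now prove the refined bound.

**Theorem 3.** *Let $G=(V,\mathcal E)$ be a directed graph and let $V_F\subseteq V$ be any subset. Let $\Delta_F$ be the maximum in-degree of the subgraph induced on $V_F$, and put*

$$V_C=\{u:\text{ some }(u,v)\in\mathcal E\text{ has }u\notin V_F\text{ or }v\notin V_F\}.$$

*For any $T,\tau,\nu>0$, VBC-Box represents $G$ at threshold $T$ in dimension*

$$d\le 4e(\Delta_F+1)\log|V_F|+2|V_C|+6,$$

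*where the first term is read as $0$ if $V_F=\emptyset$.*

*Proof.* Cover the non-edges in $V_F^2$ by Lemma 1, and those starting in $V_C$ by $|V_C|$ rows. Every remaining non-edge lies in

$$(V\setminus V_C)\times(V\setminus V_F)\qquad\text{or}\qquad \big(V\setminus(V_C\cup V_F)\big)\times V.$$

By the definition of $V_C$, neither rectangle contains an edge. We have used at most $2e(\Delta_F+1)\log|V_F|+|V_C|+3$ rectangles, so Proposition 1 gives the bound. ∎

Theorem 8 of [1] gives $O((\Delta_F+2)\log|V_F|+|V_C|^2)$ for some threshold. Theorem 3 contains that bound whether $V_F$ is taken to be a minimum feedback vertex set or its complement. Taking $V_F=V$ also shows that $O((\Delta+1)\log n)$ dimensions suffice for every directed graph with $n\ge2$ vertices and maximum in-degree $\Delta$, regardless of its cycles.

**Remark 3.** Condition (4) can also be imposed for $u=v$. In the proof of Proposition 1, replace $(uc,uc+c)$ by $(uc,uc+1)$, and write $s(z)=\mathrm{LSE}_\nu(z,0)$. Only the coordinates with $A\subseteq B$ change. In these, the affected factors behave as follows as $c\to\infty$.

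- For $u\in A$ and $v\in B\setminus A$, the factor still tends to $0$ by (2).
- For $u\in B\setminus A$ and $v\in A$, corresponding endpoints differ by $vc$ and $c^2-vc-1$, which both tend to infinity. By (1), the factor tends to $s(1)/s(1)=1$.
- For distinct $u,v\in A$, the factor is at most $s(1-c)/s(1)$, which tends to $0$.
- For $u=v\in A$, the factor is $s(1-2\tau\log2)/s(1)$. Write this as $e^{-\kappa}$, where $\kappa>0$ depends only on $\tau$ and $\nu$.

The limits for distinct pairs are thus unchanged. A loop of $G$ lies in no rectangle, so its energy tends to $0$. A missing loop lies in a rectangle with $A\subseteq B$, so its energy is at least $\kappa$.

Hence Theorems 2 and 3 hold for all pairs, in the stated dimensions, whenever $0<T\le\kappa$. This gives [1, Theorem 8] with the diagonal included, since that theorem allows us to choose $T$. For a prescribed larger $T$, as in [1, Theorem 7], repeat every coordinate $\lceil T/\kappa\rceil$ times and then take $c$ large. This multiplies the dimension by a constant depending only on $T,\tau,\nu$.
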